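# Convergence Analysis of a Distributed Linear Solver beyond Diagonal Dominance: Dominance along a Matching

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zhang, Cai and Fu showed that a distributed algorithm derived from Gaussian belief propagation solves every generalized diagonally dominant linear system. We extend their theorem to systems whose dominant entries may lie off the diagonal, on a matching that the nodes do not know. On an open set of complex matrices defined by the moduli of the entries, the unmodified algorithm solves every system if and only if it never divides by zero on the set and every matrix in the set is dominant along a matching. We give explicit sufficient conditions, one of which contains generalized diagonal dominance and admits indefinite systems. For generic moduli raised to a large power, the algorithm converges for all phases exactly when the maximum-product permutation is an involution, whereas generalized diagonal dominance requires it to be the identity. In all these cases convergence is exponential, at a rate no worse than the square root of the dominance ratio.**

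## I. Introduction

Many estimation problems in networks reduce to a sparse linear system in which each node holds one equation and wants one unknown. Gaussian belief propagation (BP) suits this setting because a node sends only two numbers to each neighbor per iteration. On a graph with loops, however, it need not converge.

For symmetric systems, convergence was proved under diagonal dominance in [2] and under walk-summability, that is, generalized diagonal dominance, in [3]. Zhang, Cai and Fu [1, Theorem 2] extended the latter result to a nonsymmetric form of the algorithm; see also [4], [5]. Rate bounds under the same assumption appear in [1, Theorem 3] and [6]. Su and Wu [7] gave necessary and sufficient conditions for symmetric positive definite models, and Watanabe [8] recently analyzed the fixed points of symmetric models in detail.

Generalized diagonal dominance involves only the moduli of the entries. For the Jacobi method it is the weakest possible condition of that kind [9]. This paper shows that BP tolerates much more. An edge $\{i,j\}$ can act as a $2\times2$ pivot, with equation $i$ determining $x_j$ and equation $j$ determining $x_i$, and the algorithm can find such pairs by itself.

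Theorem 1 gives explicit conditions that strictly extend [1, Theorem 2]. Theorem 2 characterizes the largest open class, defined by moduli, on which the algorithm works. Corollary 1 shows that a change of initial values reaches every matrix that is dominant along a matching, apart from a null set of phases. Theorem 3 settles the case of generic, widely separated moduli, and Theorem 4 bounds the rate. The convergence statements include real matrices. The converse statements use complex phases.

Several ideas are borrowed. The model for Theorem 2 is the Camion–Hoffman theorem [10]. Recursion (11) is the monomer–dimer recursion [11], whose contraction is known from [12], and its ability to locate a matching parallels that of max-product BP [13]. Deducing convergence from the absence of zeros by normal families is an established method for partition functions; see, e.g., [14]. Identity (14) is an instance of the Ihara–Bass formula of [15]. The error normalization in Lemma 2 extends one used for diagonal dominance in [6].

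## II. Problem Formulation and Preliminaries

Consider the system
$$Ax=b,\tag{1}$$
where $A=\{a_{ij}\}\in\mathbb C^{n\times n}$ has nonzero diagonal entries and is not diagonal. Its graph $\mathcal G=(\mathcal V,\mathcal E)$ joins $i\ne j$ when $a_{ij}\ne0$ or $a_{ji}\ne0$, and $\mathcal N_i$ is the set of neighbors of $i$. We write $x^*=A^{-1}b$ when $A$ is nonsingular. Further, $\|\cdot\|$ is the maximum norm, $|M|$ is the entrywise modulus, $\operatorname{sr}(M)$ is the spectral radius, and $\iota=\sqrt{-1}$.

**Definition 1.** *The matrix $A$ is dominant along a permutation $\pi$ if all $a_{i\pi(i)}$ are nonzero and there are $d_1,\dots,d_n>0$ with*
$$\rho_i=\frac{\sum_{j\ne\pi(i)}|a_{ij}|d_j}{|a_{i\pi(i)}|d_{\pi(i)}}<1\quad\text{for all }i.\tag{2}$$
*The dominance ratio is $\rho=\max_i\rho_i$. If $\pi$ is an involution, i.e., $\pi=\pi^{-1}$, then $A$ is matching dominant.*

The transpositions of such an involution form a matching of $\mathcal G$. Generalized diagonal dominance is the case of the empty matching. Under (2), scaling and permuting the columns makes $A$ strictly diagonally dominant. Hence $A$ is nonsingular, and $\pi$ is the unique maximizer of $\prod_i|a_{i\pi(i)}|$.

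**Definition 2.** *Let $\Omega(A)=\{A':|A'|=|A|\}$. A modulus class is a set of complex matrices with a common zero pattern that is open among the matrices with this pattern and contains $\Omega(A)$ whenever it contains $A$.*

The generalized diagonally dominant matrices with a given pattern form a modulus class. We use the following result.

**Camion–Hoffman theorem [10].** *Every member of $\Omega(A)$ is nonsingular if and only if $A$ is dominant along some permutation.*

One member of $\Omega(A)$ will serve for comparison. It is the matrix $A^\sharp$ with diagonal entries $|a_{ii}|$ and off-diagonal entries $\iota|a_{ij}|$.

## III. Main Result

### A. Distributed Algorithm

We write the algorithm of [1] with a fictitious recipient $0$, where $a_{i0}=0$. The quantities $\tilde a_i,\tilde b_i$ of [1] then become $a_{i\to0},b_{i\to0}$.

**Algorithm 1**

*Initialization:* For $j\in\mathcal N_i$, set $a_{i\to j}(0)=a_{ii}$ and $b_{i\to j}(0)=b_i$.

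*Main loop:* For $k\ge1$ and $j\in\mathcal N_i\cup\{0\}$, node $i$ computes
$$a_{i\to j}(k)=a_{ii}-\sum_{v\in\mathcal N_i\setminus\{j\}}\frac{a_{iv}a_{vi}}{a_{v\to i}(k-1)},\tag{3}$$
$$b_{i\to j}(k)=b_i-\sum_{v\in\mathcal N_i\setminus\{j\}}\frac{a_{iv}b_{v\to i}(k-1)}{a_{v\to i}(k-1)},\tag{4}$$
and the estimate $\hat x_i(k)=b_{i\to0}(k)/a_{i\to0}(k)$.

We call the numbers $a_{i\to j}(k)$ *pivots*. The algorithm *breaks down* if a pivot vanishes. It *solves* $A$ if it does not break down and, for every $b$, the estimates converge to a solution of (1). A solved matrix is necessarily nonsingular.

Two facts follow by substitution. First, the residuals $r_{i\to j}=b_{i\to j}-a_{i\to j}x_i^*-a_{ij}x_j^*$ satisfy
$$r_{i\to j}(k)=-\sum_{v\in\mathcal N_i\setminus\{j\}}\frac{a_{iv}\,r_{v\to i}(k-1)}{a_{v\to i}(k-1)},\qquad \hat x_i(k)-x_i^*=\frac{r_{i\to0}(k)}{a_{i\to0}(k)}.\tag{5}$$
Second, replacing $a_{ij}$ by $l_ia_{ij}d_j$ and $b_i$ by $l_ib_i$, with $l_i,d_i\ne0$, multiplies the pivots of node $i$ by $l_id_i$ and divides $\hat x_i$ by $d_i$. Under (2) we may therefore *normalize* so that $d_i=1$ and $a_{i\pi(i)}=1$.

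### B. Convergence Analysis under Explicit Conditions

In this subsection $A$ is matching dominant, with $\pi$ and $d$ fixed. For $j\in\mathcal N_i$, define
$$\tau_{i\to j}(k)=\begin{cases}\dfrac{a_{ij}d_j}{a_{i\to j}(k)d_i},&j\ne\pi(i),\\[3mm]\dfrac{a_{i\to j}(k)d_i}{a_{ij}d_j},&j=\pi(i),\end{cases}\tag{6}$$
and put $\tau_{i\to0}=0$. Thus $\|\tau\|<1$ means that the pivots are small on the matching and large elsewhere. Lemmas 1 and 2 allow arbitrary nonzero initial pivots.

**Lemma 1.** *There is a vector $\tau^*$ with $\|\tau^*\|\le\rho$, holomorphic in $A$ for fixed $\pi,d$, with the following properties. Suppose that no pivot vanishes up to time $K$ and $\|\tau(K)\|<1$.*

*(i) At every time $k>K$ that is reached, $\|\tau(k)\|\le\rho$, and only the pivots $a_{i\to\pi(i)}(k)$ with $\pi(i)\ne i$ can vanish.*

*(ii) At these times, $\|\tau(k)-\tau^*\|\le2\rho^{k-K}/(1-\rho)$.*

*(iii) The algorithm never breaks down if, for some $L>K$, no pivot vanishes up to time $L$ and*
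$$|\tau_{i\to\pi(i)}(L)|>\frac{4\rho^{L-K}}{1-\rho}\quad\text{whenever }\pi(i)\ne i.\tag{7}$$

*Proof.* Normalize, and fix $i$ and $j\in\mathcal N_i\cup\{0\}$. For $\tau=\tau(k-1)$, let
$$\mathcal R=\mathcal N_i\setminus\{j,\pi(i)\},\qquad h=\sum_{v\in\mathcal R}a_{iv}\tau_{v\to i},\qquad S=\sum_{v\in\mathcal R}|a_{iv}|(1-|\tau_{v\to i}|).$$
Since $\pi$ is an involution, $v\ne\pi(i)$ is equivalent to $i\ne\pi(v)$. So $h$ is the part of the sum in (3) that comes from $\mathcal R$. It follows that $\tau_{i\to j}(k)=\alpha/(1-\beta)$, with the following values.

| Case | $\sigma$ | $a_{i\to j}(k)$ | $\alpha$ | $\beta$ |
|---|---|---|---|---|
| 1: $\pi(i)=i$ | $1$ | $1-\beta$ | $a_{ij}$ | $h$ |
| 2: $\pi(i)=j$ | $1$ | $\alpha$ | $a_{ii}-h$ | $0$ |
| 3: $\pi(i)\notin\{i,j\}$ | $\tau_{\pi(i)\to i}$ | $-(1-\beta)/\sigma$ | $-\sigma a_{ij}$ | $\sigma(a_{ii}-h)$ |

If $\|\tau\|<1$, then (2) gives in each case
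$$0\le S\le\rho_i,\qquad|\alpha|+|\beta|\le|\sigma|(\rho_i-S).\tag{8}$$
The table thus defines a holomorphic map $F:\tau(k-1)\mapsto\tau(k)$ on the whole open unit polydisc. Each coordinate of $F$ has modulus at most $(\rho-|\beta|)/(1-|\beta|)\le\rho$. This proves (i).

For (ii) we use the Earle–Hamilton contraction argument. Give the disc the metric $|dz|/(1-|z|^2)$, and the polydisc the maximum of the coordinate distances. For $\rho<\rho'<1$, the Schwarz–Pick lemma shows that $F/\rho'$ does not expand distances. Multiplication by $\rho'$ contracts them by the factor $\rho'$. Letting $\rho'\downarrow\rho$, we see that $F$ is a $\rho$-contraction. Let $\tau^*$ be its fixed point.

Both $\tau(K+1)$ and $\tau^*$ have norm at most $\rho$. Their distance is therefore at most $\log\frac{1+\rho}{1-\rho}\le\frac{2\rho}{1-\rho}$. This distance dominates the maximum norm, which gives (ii). Also $\tau^*=\lim_kF^k(0)$ locally uniformly in $A$, so $\tau^*$ is holomorphic in $A$.

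Finally, (ii) gives $\|\tau(k)-\tau(L)\|\le4\rho^{L-K}/(1-\rho)$ at every time $k\ge L$ that is reached. With (7) and (i), this proves (iii) by induction. ∎

Give the step $v\to i$ the *gain* $g_{v\to i}=1$ if $v=\pi(i)$, and $g_{v\to i}=\rho_i$ otherwise. A walk is *non-backtracking* if it never immediately reverses a step.

**Lemma 2.** *Suppose that the algorithm does not break down and $\|\tau(K)\|<1$. There is a constant $C$ such that, for $k>K$,*
$$|\hat x_i(k)-x_i^*|\le Cd_i\,G_{k-K}\le Cd_i\,\rho^{\lfloor(k-K)/2\rfloor},\tag{9}$$
*where $G_m$ is the largest product of gains along a non-backtracking walk of $m$ steps. An empty maximum is zero.*

*Proof.* Keep the normalization and notation above. Let $\epsilon_{i\to j}=r_{i\to j}$ if $j=\pi(i)$, and $\epsilon_{i\to j}=r_{i\to j}/a_{i\to j}$ otherwise. From time $K$ on, put
$$E_{i\to j}=\frac{|\epsilon_{i\to j}|}{1-|\tau_{i\to j}|}.$$
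Let $E'=\max_{v\in\mathcal R}E_{v\to i}(k-1)$. Let $E''=E_{\pi(i)\to i}(k-1)$ in Case 3 and $E''=0$ otherwise. By (5) and the table,
$$|1-\beta|\,|\epsilon_{i\to j}(k)|\le(1-|\sigma|)E''+|\sigma|SE'.$$
By (8),
$$|1-\beta|\,(1-|\tau_{i\to j}(k)|)=|1-\beta|-|\alpha|\ge(1-|\sigma|)+|\sigma|(1-\rho_i+S).$$
The inequality $S\le\rho_i$ implies $S\le\rho_i(1-\rho_i+S)$. Dividing the two displays gives
$$E_{i\to j}(k)\le\max(E'',\rho_iE')=\max_{v\in\mathcal N_i\setminus\{j\}}g_{v\to i}E_{v\to i}(k-1).\tag{10}$$
Since $E_{i\to0}(k)=|\hat x_i(k)-x_i^*|$, iterating (10) proves the first bound with $C=\|E(K)\|$. A non-backtracking walk cannot take two consecutive steps on a matching, which proves the second. ∎

The pivots of $A^\sharp$, denoted by $s_{i\to j}(k)$, obey a recursion without cancellation:
$$s_{i\to j}(0)=|a_{ii}|,\qquad s_{i\to j}(k)=|a_{ii}|+\sum_{v\in\mathcal N_i\setminus\{j\}}\frac{|a_{iv}a_{vi}|}{s_{v\to i}(k-1)}.\tag{11}$$
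They stay in a compact subset of $(0,\infty)$. The next lemma shows that this recursion finds the matching.

**Lemma 3.** *If the pivots are given by (11), then $\|\tau(k)\|\le\max(\rho,\rho^k\|\tau(0)\|)$ for $k\ge1$. In particular, $\|\tau(k)\|<1$ for all*
$$k\ge K_0=1+\left\lfloor\frac{\log\max(1,\|\tau(0)\|)}{\log(1/\rho)}\right\rfloor.$$

*Proof.* The moduli of the pivots still obey (11) after normalization. Put $H=\|\tau(k-1)\|$. In Case 1, $|a_{i\to j}(k)|\ge1$, so $|\tau_{i\to j}(k)|\le\rho$. In Case 2,
$$|\tau_{i\to j}(k)|\le|a_{ii}|+H\sum_{v\in\mathcal R}|a_{iv}|\le\rho\max(1,H).$$
In Case 3, $|a_{i\to j}(k)|\ge1/|\sigma|$, so $|\tau_{i\to j}(k)|\le\rho H$. Hence $\|\tau(k)\|\le\rho\max(1,H)$, and induction finishes the proof. ∎

**Theorem 1.** *Let $A$ be matching dominant with involution $\pi$ and scaling $d$. Algorithm 1 solves $A$ under either of the following conditions:*

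*(a) $|a_{ii}|d_i>\sum_{j\notin\{i,\pi(i)\}}|a_{ij}|d_j$ for all $i$;*

*(b) $a_{ii}>0$ for all $i$, and $a_{ij}a_{ji}$ is real and nonpositive for all $i\ne j$.*

*Proof.* Under (a), definition (6) gives $\|\tau(0)\|<1$. In Case 2 the normalized pivot has modulus at least $|a_{ii}|-\sum_{v\in\mathcal R}|a_{iv}|>0$. By Lemma 1(i) there is no breakdown, so Lemma 2 applies with $K=0$. Under (b), the pivots are those of (11), and Lemmas 3 and 2 apply with $K=K_0$. ∎

When $\pi$ is the identity, (a) merely repeats (2). If $A$ is also real with positive diagonal, Case 1 shows that all pivots are positive. This recovers [1, Theorem 2].

### C. Convergence Analysis for Modulus Classes

We first show that permutations with longer cycles cannot take the place of involutions.

**Lemma 4.** *Let $A$ be dominant along $\pi$. If Algorithm 1, started from some positive pivots, solves $A^\sharp$, then $\pi$ is an involution.*

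*Proof.* We may take $A=A^\sharp$. The pivots $s(k)$ follow the recursion in (11) from the given initial values.

*Step 1: the pivots converge.* From time 1 on they lie in the invariant set $\{s_{i\to j}\ge a_{ii}\}$, on which the updated pivots are at most some constant $M$. In logarithmic coordinates this set is closed and convex, and the absolute row sums of the Jacobian are at most $1-\min_ia_{ii}/M<1$. Hence $\log s(k)$ converges geometrically to a limit $\log s^*$.

*Step 2: the limiting residual map is stable.* Define a matrix on directed edges by
$$B_{i\to j,\,v\to i}=-a_{iv}/s^*_{v\to i}\qquad(v\in\mathcal N_i\setminus\{j\}),$$
with all other entries zero. Define $B_k$ in the same way from $s(k)$. Take $b=A\mathbf1$ and let $y(k)=\operatorname{Im}(\iota^kr(k))$. Then
$$y_{i\to j}(0)=\sum_{v\in\mathcal N_i\setminus\{j\}}|a_{iv}|,\qquad y(k)=|B_{k-1}|\,y(k-1),$$
by (5). We have $y(0)\ge(\min s^*)|B|\mathbf1$, and Step 1 gives $|B_k|\ge e^{-\eta_k}|B|$ with $\eta_k\ge0$ summable. All terms of the recursion for $y$ are nonnegative. Hence, for some $c>0$,
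$$c\,(|B|^{k+1}\mathbf1)_{i\to j}\le y_{i\to j}(k)\le y_{i\to0}(k)\le s_{i\to0}(k)\,|\hat x_i(k)-1|.\tag{12}$$
The right side tends to zero, so $\operatorname{sr}(|B|)<1$.

*Step 3: a determinant identity.* Suppose that $m=\pi(l)$ and $\pi(m)\ne l$. For $|z|=1$, form $A(z)$ by multiplying $a_{lm}$ by $z$ and $a_{ml}$ by $1/z$. This leaves the pivots unchanged, and the resulting matrix $B(z)$ has $|B(z)|=|B|$.

With the entries of $A(z)$, let $U$ be diagonal with entry $a_{iv}/s^*_{v\to i}$ at $v\to i$. Let $J$ reverse directed edges, let $\Lambda=\operatorname{diag}(s^*_{i\to0})$, and put
$$(P\xi)_{i\to j}=\xi_i,\qquad(Qr)_i=\sum_{v\in\mathcal N_i}r_{v\to i},\qquad(T\xi)_{i\to j}=s^*_{i\to j}\xi_i+a_{ij}\xi_j.$$
The definitions and the fixed-point form of (3) give
$$I-B(z)=(I-JU)+PQU,\qquad(I-JU)T=P\Lambda,\qquad QUT=A(z)-\Lambda.\tag{13}$$
Moreover,
$$\det(I-JU)=\prod_{\{i,j\}\in\mathcal E}\Big(1+\frac{|a_{ij}a_{ji}|}{s^*_{i\to j}s^*_{j\to i}}\Big)$$
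is positive and independent of $z$. From (13) and $\det(I+XY)=\det(I+YX)$ we obtain
$$\det(I-B(z))=\frac{\det(I-JU)}{\det\Lambda}\,\det A(z).\tag{14}$$

*Step 4: winding numbers.* By Step 2, $\det(I-\theta B(z))\ne0$ for $0\le\theta\le1$. So the left side of (14) has winding number zero as $z$ traverses the unit circle.

On the other hand, shrinking all entries of $A(z)$ outside the positions $(i,\pi(i))$ to zero preserves (2), and hence nonsingularity. This deforms $\det A(z)$ into a nonzero constant times $z$, because $(m,l)$ is not one of these positions. The right side of (14) thus has winding number one, a contradiction. ∎

**Theorem 2.** *The following statements are equivalent.*

*(a) $A$ lies in a modulus class all of whose members are solved by Algorithm 1.*

*(b) $A$ is matching dominant and lies in a modulus class on which Algorithm 1 never breaks down.*

*(c) $A$ is matching dominant, and there are $K<L$ such that every member of $\Omega(A)$ has nonzero pivots up to time $L$ and satisfies $\|\tau(K)\|<1$ and (7).*

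Condition (b) assumes no bound on the pivots, only that they are never exactly zero. Condition (c) involves finitely many iterations.

*Proof.* (a)⇒(b). All members of $\Omega(A)$ are solved, so they are nonsingular. The Camion–Hoffman theorem gives a dominant permutation, which is an involution by Lemma 4.

(b)⇒(c). Fix $\pi$ and $d$. Let $\mathcal O$ consist of the matrices $A'$ with the pattern of $A$ whose nonzero entries satisfy $e^{-\eta}<|a'_{ij}/a_{ij}|<e^{\eta}$. This product of annuli is connected and contains $\Omega(A)$. For small $\eta>0$, it lies in the given class and (2) holds on it with the same $\pi,d$. We regard entries and pivots as functions on $\mathcal O$. Every pivot is holomorphic and has no zeros.

By Lemma 3 and continuity, $\|\tau(K_0)\|<1$ on a neighborhood $W\subset\mathcal O$ of $A^\sharp$. Lemma 1 gives $\tau(k)\to\tau^*$ on $W$. To extend this convergence to $\mathcal O$, consider, for $j\in\mathcal N_i$,
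$$q_{ij}(k)=\frac{a_{ij}a_{ji}}{a_{i\to j}(k)\,a_{j\to i}(k-1)}.$$
Equation (3) gives
$$1-q_{ij}(k)=\frac{a_{i\to0}(k)}{a_{i\to j}(k)},\qquad\frac{a_{ii}}{a_{i\to0}(k)}=1+\sum_{j\in\mathcal N_i}\frac{q_{ij}(k)}{1-q_{ij}(k)}.\tag{15}$$
If $a_{ij}a_{ji}=0$, then $q_{ij}(k)$ vanishes identically. Otherwise it omits both $0$ and $1$ on $\mathcal O$, and its values at $A^\sharp$ stay in a compact subset of $(-\infty,0)$.

The hyperbolic metric of $\mathbb C\setminus\{0,1\}$ is complete, and holomorphic maps from a disc into this domain do not expand hyperbolic distance. The points of a compact subset of $\mathcal O$ can be joined to $A^\sharp$ by chains of analytic discs of bounded total hyperbolic length. Hence, on each compact subset, the nonzero functions $q_{ij}(k)$ take values in a compact subset of $\mathbb C\setminus\{0,1\}$ that does not depend on $k$.

These functions converge on $W$, since $q_{ij}(k)=(\tau_{i\to j}(k)\tau_{j\to i}(k-1))^{\pm1}$. By Vitali's theorem they converge locally uniformly on $\mathcal O$, and their limits omit $1$.

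By (15), $a_{ii}/a_{i\to0}(k)$ also converges locally uniformly. These functions have no zeros, and their limit is nonzero at $A^\sharp$. By Hurwitz's theorem the limit has no zeros. Using (15) again, every pivot converges locally uniformly to a holomorphic function without zeros.

Thus $\tau(k)$ has a holomorphic limit on $\mathcal O$. This limit equals $\tau^*$ on $W$, and hence everywhere by the identity theorem. Its norm is therefore less than one, and its coordinates on the matching have no zeros. Convergence is uniform on the compact set $\Omega(A)$, so (c) holds if we choose first $K$ and then $L$ large enough.

(c)⇒(a). Condition (c) consists of finitely many strict inequalities between functions that are continuous near the compact set $\Omega(A)$. They persist on $\mathcal O$ for small $\eta$. By Lemmas 1(iii) and 2, every member of this modulus class is solved. ∎

A start-up phase removes the need to exclude breakdown on a whole class.

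**Corollary 1.** *Let $A$ be matching dominant and $K\ge K_0$. With initial pivots $s_{i\to j}(K)$ from (11), Algorithm 1 solves every member of $\Omega(A)$ on which it does not break down. Breakdown occurs only on a set of phases of measure zero.*

*Conversely, suppose that all members of $\Omega(A)$ are nonsingular but $A$ is not matching dominant. Then, for every choice of positive initial pivots, some member is not solved although no breakdown occurs.*

*Proof.* With these initial pivots, $|\tau(0)|$ is the same for all members of $\Omega(A)$. Its norm is less than one by Lemma 3, so Lemma 2 applies.

By induction, each pivot is a quotient of polynomials in the entries that are both nonzero at $A^\sharp$. On $\Omega(A)$ these are nonzero trigonometric polynomials in the phases, so their zero sets are null. There are countably many of them. The converse follows from the Camion–Hoffman theorem and Lemma 4, with the member $A^\sharp$. ∎

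The start-up phase (11) is itself distributed. It needs an upper bound on $K_0$, but neither $\pi$ nor $d$.

### D. Convergence Analysis for Widely Separated Entries

For generic moduli of very different sizes, the unmodified algorithm needs no assumption about breakdown. Let $A^{[t]}$ have entries $|a_{ij}|^t$. For edges with $a_{ij}a_{ji}\ne0$, put
$$\omega_{ij}=\log\left|\frac{a_{ij}a_{ji}}{a_{ii}a_{jj}}\right|.$$

**Theorem 3.** *Suppose that $\prod_i|a_{i\pi(i)}|$ has a unique maximizer $\pi$, and that the $\omega_{ij}$, one for each such edge, are linearly independent over $\mathbb Q$. For all sufficiently large $t$, Algorithm 1 solves every member of $\Omega(A^{[t]})$ if and only if $\pi$ is an involution. For these $t$, the matrix $A^{[t]}$ is generalized diagonally dominant if and only if $\pi$ is the identity.*

For each zero pattern, both hypotheses hold for almost all moduli.

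*Proof.* We begin with the standard scaling for an assignment problem. For each nonzero $a_{ij}$ with $j\ne\pi(i)$, draw an arc from $\pi(i)$ to $j$ of weight $\log|a_{ij}/a_{i\pi(i)}|+2\delta$. Since $\pi$ is the unique maximizer, all directed cycles have negative weight for small $\delta>0$. Let $\log d_l$ be the largest weight of a possibly empty walk starting at $l$. Then
$$|a_{ij}|d_j\le e^{-2\delta}|a_{i\pi(i)}|d_{\pi(i)}\qquad(j\ne\pi(i)).$$
Scaling does not change $\omega$, so we may assume that $|a_{i\pi(i)}|=1$ and that all other moduli are at most $e^{-2\delta}$. For large $t$, the matrix $A^{[t]}$ is then dominant along $\pi$, with $d=\mathbf1$ and $\rho\le e^{-\delta t}\le1/2$. Uniqueness of the dominant permutation proves the last assertion, and Lemma 4 proves necessity.

Now let $\pi$ be an involution. For $A'\in\Omega(A^{[t]})$, put $w_{ij}=-a'_{ij}a'_{ji}/(a'_{ii}a'_{jj})$ and $p_{i\to j}=a'_{i\to j}/a'_{ii}$. Then
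$$p_{i\to j}(0)=1,\qquad p_{i\to j}(k)=1+\sum_{v\in\mathcal N_i\setminus\{j\}}\frac{w_{iv}}{p_{v\to i}(k-1)}.$$
We claim that, for each fixed $i,j,k$,
$$p_{i\to j}(k)=\kappa\,w^\nu(1+o(1))\qquad(t\to\infty),\tag{16}$$
uniformly in the phases. Here $w^\nu$ is a Laurent monomial in the nonzero $w_{ij}$, the constant $\kappa>0$ and the integer vector $\nu$ are independent of $t$ and of the phases, and $\langle\nu,\omega\rangle\ge0$.

By induction, each nonzero summand of the recursion is a positive constant times a Laurent monomial times $1+o(1)$. We have $|w^\nu|=e^{t\langle\nu,\omega\rangle}$. By rational independence, all summands with the largest exponent have the same $\nu$, so their positive coefficients add. The summand $1$ makes this exponent nonnegative. This proves (16).

Consequently, up to any fixed time and for large $t$, there is no breakdown. Moreover, the moduli of the pivots agree with those of $(A^{[t]})^\sharp$ up to factors $1+o(1)$.

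Choose $\lambda\ge0$ with $|a_{ii}|\ge e^{-\lambda}$ for all $i$, so that $\|\tau(0)\|\le e^{\lambda t}$. Fix an integer $K\ge1+\lambda/\delta$, and let $L=2K$. Lemma 3 and (16) give
$$\|\tau(K)\|\le(1+o(1))e^{-\delta t}<1$$
for all phases. By (16), $|\tau_{i\to\pi(i)}(L)|\ge ce^{-\lambda t}$ for a constant $c>0$. The right side of (7) is at most $8e^{-(\lambda+\delta)t}$. Hence Theorem 2(c) holds for large $t$. ∎

**Corollary 2.** *Suppose that $\mathcal G$ is bipartite, $|A|$ is symmetric, and the $\omega_{ij}$ are linearly independent over $\mathbb Q$. Then Algorithm 1 solves every member of $\Omega(A^{[t]})$ for all sufficiently large $t$.*

*Proof.* In $\sum_i\log|a_{i\pi(i)}/a_{ii}|$, a transposition contributes the weight $\omega_{ij}$ of its edge, and a longer cycle contributes half the total weight of its edges. Such a cycle is even, so it splits into two matchings. Their weights differ, and the heavier one improves the permutation. Every maximizer is therefore an involution. Distinct matchings have distinct weights, so the maximizer is unique and Theorem 3 applies. ∎

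### E. Convergence Rate Analysis

Let $\gamma$ be the largest geometric mean of the gains along a closed walk that is non-backtracking, including at its starting point. Put $\gamma=0$ if $\mathcal G$ is acyclic.

**Theorem 4.** *In every case of convergence established in Theorems 1–3 and Corollaries 1–2, with the $\pi$ and $d$ used there, there is a constant $C$ such that*
$$|\hat x_i(k)-x_i^*|\le C\gamma^k\tag{17}$$
*for all $i$ and all sufficiently large $k$. Moreover, $\gamma\le\sqrt\rho$, and $\gamma\le\rho$ if $\pi$ is the identity.*

*Proof.* Lemma 2 applies in each case. Take a non-backtracking walk of $m>2|\mathcal E|$ steps. Whenever a directed edge repeats, remove the closed walk between the two occurrences, keeping one copy of the edge. The removed walk and the remainder are both non-backtracking. At most $2|\mathcal E|$ steps survive this process, and all gains are at most one. Thus $G_m\le\gamma^{m-2|\mathcal E|}$, and (9) gives (17).

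At least half the steps of a closed non-backtracking walk lie outside the matching, and all do if the matching is empty. This gives the bounds on $\gamma$. ∎

When $\pi$ is the identity, (17) implies the simple-cycle bound of [1, Theorem 3], with the cycles $(i,j,i)$ counted as simple.

## IV. Examples

*A grid of arbitrary size.* Take a rectangular grid, any matching in it, and a unit diagonal. Let the entries on the matching have modulus at least $2$. Let the other off-diagonal entries have modulus at most $0.2$. Signs are arbitrary and symmetry is not required. Theorem 1(a) applies with $d=\mathbf1$ and $\rho\le0.8$, so the rate is below $0.9$ for every grid size. If the matching is nonempty, then $\operatorname{sr}(|I-A|)\ge2$, so [1], [4]–[6] do not apply. The real symmetric members are then indefinite, and the Jacobi method diverges on them.

*The matching need not contain the largest entry.* Take a four-cycle with symmetric moduli and rationally independent weights $(\omega_{12},\omega_{23},\omega_{34},\omega_{41})$ close to $(3,4,3,1)$. Corollary 2 applies, and the dominant matching consists of $\{1,2\}$ and $\{3,4\}$. Theorem 1(a) fails for every scaling, because it would require $\omega_{23}<0$. Here the algorithm has to discover the matching during its run.

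*Both conditions in Theorem 2(b) are needed.* The symmetric path with unit diagonal, $a_{12}=a_{34}=3$ and $a_{23}=1$ is matching dominant, but $a_{2\to1}(1)=0$. Next let $A=I+2\Pi$, where $\Pi$ is the cyclic permutation matrix of order three. No matrix with this pattern causes breakdown, and every member of $\Omega(A)$ is nonsingular. Yet Algorithm 1 reduces to a divergent Jacobi iteration.

*The square root in Theorem 4 is optimal.* Take $A=A^\sharp$ on an even ring, with diagonal $\varepsilon>0$ and edge moduli alternating between $1$ and $\mu>0$, where $\rho=\mu+\varepsilon<1$. Theorem 1(b) applies. The limiting pivots $s_1$ on the matching and $s_2$ off it satisfy $s_1\le\rho$ and $s_1s_2=1+\varepsilon s_1$. By (12), the rate for $b=A\mathbf1$ is at least
$$\operatorname{sr}(|B|)=\sqrt{\mu/(s_1s_2)}\ge\sqrt{\mu/(1+\varepsilon)}.$$
For fixed $\rho$, this tends to $\sqrt\rho$ as $\varepsilon\to0$.

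## V. Conclusion

Generalized diagonal dominance is the empty-matching case of a wider convergence condition for Algorithm 1. On a modulus class without breakdown, matching dominance is necessary and sufficient for all members to be solved, and convergence is then exponential. Breakdown is excluded by the conditions of Theorem 1, and for matching dominant systems with generic, widely separated moduli. The characterization concerns conditions on moduli only, so individual matrices outside these classes may still be solved because of their particular signs or phases.
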